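# A Square-Root Estimate for GMRES with Overlapping Schwarz Methods for Time-Harmonic Problems in $H(\mathbf{curl};\Omega)$ and $H(\mathrm{div};\Omega)$

Claude

*Autonomous unpublished manuscript*

**Abstract:** For positive definite problems, conjugate gradients with the two-level overlapping Schwarz preconditioner need $O(\sqrt{H/\delta})$ steps, where $H$ is the subdomain size and $\delta$ the overlap. The published GMRES bounds for the time-harmonic Maxwell equations contain a higher power of $H/\delta$, and they require the coarse mesh to be refined as the overlap shrinks. We consider $\mathbf{curl}\,\mathbf{curl}+z$ on a Lipschitz polyhedron with a perfectly conducting boundary. We prove that GMRES in the energy inner product halves the residual every $C(1+\min\{H,|z|^{-1/2}\}/\delta)^{1/2}$ steps. This holds for $z$ in any fixed sector $|\arg z|\le\vartheta_0<\pi$. It also holds in the lossless case $z=-k^2$, under a coarse resolution condition that involves neither the overlap nor the fine mesh. The subdomains are the coarse elements and the coarse space has lowest order. The enlarged subdomains are uniformly star-shaped or, for lowest order elements, are formed by adding one layer. An example with two subdomains shows that the exponent $1/2$ cannot be lowered. The results extend to $H(\mathrm{div};\Omega)$ and to the Helmholtz equation.

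**Keywords:** time-harmonic Maxwell equations, edge elements, face elements, overlapping domain decomposition, small overlap, GMRES.

## 1 Introduction

Overlapping Schwarz methods are usually run with an overlap of a few elements, so the ratio $H/\delta$ is large and grows under mesh refinement. One therefore wants to know how the number of iterations depends on this ratio. For a positive definite problem, the square root of the condition number gives a bound. For an indefinite or non-Hermitian problem, the condition number alone does not control GMRES.

The positive definite case is well understood. For scalar elliptic problems, Dryja and Widlund [10] obtained the condition number bound $C(1+H/\delta)$, and Brenner [4] showed that it is attained. In $H(\mathbf{curl};\Omega)$, Toselli [22] obtained $C(1+H^2/\delta^2)$. Liang, Xu and Zhang [19] reduced this to $C(1+H/\delta)$ in $H(\mathbf{curl};\Omega)$ and $H(\mathrm{div};\Omega)$ on convex domains, and Oh and Zhang [20] treated general domains.

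The question answered in [19] had been raised by Bonazzoli, Dolean, Graham, Spence and Tournier [3] in a study of the *time-harmonic* Maxwell equations. For these equations much less is known. The method of Cai and Widlund [6] was carried over to lossless media by Gopalakrishnan and Pasciak [14], and to absorbing media in [3], following [15]. For wavenumber $k$, absorption of order $k^2$ and a convex domain, the bound in [3] is of order $(H/\delta)^4$ steps. It rests on the norm of the preconditioned operator and the distance of its numerical range from the origin. Even with [19] and the improved estimate of [2], these two quantities give only the order $H/\delta$. These arguments also need $kH$ to be smaller than a positive power of $\delta/H$, so for fixed $k$ and $H$ they give nothing as $\delta\to0$. The recent wavenumber-robust two-level results for the Helmholtz equation in [12, 13] concern overlaps of order at least $k^{-1}$.

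We prove that GMRES, in the energy inner product, attains the rate of conjugate gradients. For the operator $\mathbf{curl}\,\mathbf{curl}+z$, the number of steps needed to halve the residual is at most
$$C\sqrt\kappa,\qquad \kappa=1+\min\{H,|z|^{-1/2}\}/\delta .$$
As in [19], the subdomains are the coarse elements. The coarse space has lowest order, and the overlap satisfies Assumption 1 below. We need one of two conditions: either $|\arg z|\le\vartheta_0<\pi$, or the coarse space satisfies a resolution condition of Schatz type [21] that is independent of $\delta$ and of the fine mesh. In the first case the constant depends on $\vartheta_0$, but the exponent does not. For a model decomposition we prove a matching lower bound on the number of GMRES steps.

The difficulty is that the shift is not a compact perturbation, since on gradients it is the whole operator. The proof has three ideas. First, modulo fields interior to a subdomain, each local field is a gradient plus a field that is small in $L^2$, and both live in the overlap. Second, a duality argument on the convex coarse elements, combined with the strip estimate of [10, 19], controls the remaining rotational part. This yields a *single* family of test functions that makes the global form and all local forms almost positive at once. Consequently, an eigenvalue can have a large argument only if its modulus is near one of three scales. Third, such a region admits polynomial approximation as good as that on a real interval, up to a constant factor in the degree. The rotation of the curl-free part of a test function is the usual device of T-coercivity [5], and Faber polynomials are a standard tool for GMRES [2].

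Section 2 contains the model problem and the tools. Section 3 states and proves the results in $H(\mathbf{curl};\Omega)$. Section 4 treats $H(\mathrm{div};\Omega)$ and the Helmholtz equation, and Section 5 concludes.

## 2 Model problems and preliminaries

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron of any topology. Functions are complex-valued. We write $(\cdot,\cdot)_0$, $\|\cdot\|_{m,D}$ and $|\cdot|_{m,D}$ for the $L^2$ inner product and the Sobolev norms and seminorms of scalar or vector fields, and we omit $D=\Omega$. Set
$$\Lambda^0(D)=H^1_0(D),\quad \Lambda^1(D)=H_0(\mathbf{curl};D),\quad \Lambda^2(D)=H_0(\mathrm{div};D),\quad \Lambda^3(D)=L^2_0(D),$$
and $\Lambda^{-1}(D)=\{0\}$. On these spaces $d$ denotes $\nabla$, $\mathbf{curl}$, $\mathrm{div}$ and $0$. The symbol $\mathrm{tr}$ denotes the full, tangential or normal trace. A field is *closed* if $du=0$, and *exact* if it lies in $d\Lambda^{j-1}$.

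The model problem is
$$\mathbf{curl}\,\mathbf{curl}\,u+zu=f\ \text{ in }\Omega,\qquad n\times u=0\ \text{ on }\partial\Omega,\qquad z=\ell^{-2}e^{\mathrm i\vartheta},\quad \ell>0,\quad|\vartheta|\le\pi .$$
It includes eddy currents ($z=\mathrm i\omega$), absorbing media ($z=-k^2-\mathrm i\xi$) and lossless media ($z=-k^2$). Put
$$a_z(u,v)=(du,dv)_0+z(u,v)_0,\qquad a=a_{|z|},\qquad \|u\|_a^2=a(u,u).$$
We write $\|\cdot\|_{a,D}$ when the integrals are restricted to $D$. Then
$$|a_z(u,v)|\le\|u\|_a\|v\|_a,\qquad \operatorname{Re}\big(e^{-\mathrm i\vartheta/2}a_z(u,u)\big)=\cos(\vartheta/2)\|u\|_a^2. \tag{2.1}$$
Given $u$ and any $x$ with $dx=du$, define $u^\sharp=x+e^{\mathrm i\vartheta}(u-x)$. A direct computation gives
$$a_z(u,u^\sharp)=\|u\|_a^2+(z-|z|)(u,x)_0,\qquad \|u^\sharp\|_a\le\|u\|_a+2\ell^{-1}\|x\|_0 . \tag{2.2}$$

Let $\mathcal T_H=\{K_i\}_{i=1}^N$ be a tetrahedral mesh and $\mathcal T_h$ a refinement, both shape-regular and quasi-uniform. Let $V_h^j\subset\Lambda^j(\Omega)$, $0\le j\le3$, be the complex of Lagrange, first kind Nédélec, Raviart–Thomas and discontinuous elements of a fixed order. Let $V_H^j$ be the lowest order complex on $\mathcal T_H$. For $K\in\mathcal T_H$, put $V_h^j(K)=V_h^j\cap\Lambda^j(K)$, where fields are extended by zero. For $h\le\delta\le H$ put
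$$L=\min\{H,\ell\},\qquad \kappa=1+L/\delta,\qquad \beta=L/H .$$
Let $\Gamma=\bigcup_i\partial K_i$. Let $\Gamma_\delta$ be the set of points of $\Omega$ within distance $C_0\delta$ of $\Gamma$, with $C_0$ fixed and sufficiently large.

The notation $A\lesssim B$ means $A\le CB$. Constants may depend on $\Omega$, the regularity of the meshes, the order of the elements and the constants in the assumptions of Section 3. They do not depend on $z$, $h$, $H$, $\delta$ or $N$. We use four known facts.

**(P1)** There are projections $\pi_h$ onto $V_h^j$ and $\pi_H$ onto $V_H^j$ that commute with $d$ and are uniformly bounded in $L^2$ [7]. For $v\in H^1\cap\Lambda^j(\Omega)$ one has $\|v-\pi_hv\|_0\lesssim h\|v\|_1$, and likewise for $\pi_H$ [11]. By de Rham's theorem, $v-\pi_Hv$ is exact if $v$ is closed. Mapping to a reference element gives such a projection onto $V_h^j(K)$ on each $K$. Its error is $\lesssim h|v|_{1,K}$, since $\Lambda^j(K)$ contains no nonzero constant.

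**(P2)** [8] Every exact $q$ equals $d\Psi$ with $\Psi\in H_0^1$ and $\|\Psi\|_1\lesssim\|q\|_0$. Every $u\in\Lambda^j(\Omega)$ equals $\Psi+d\Phi$ with $\Psi,\Phi\in H^1_0$ and
$$\|\Psi\|_0+\|\Phi\|_1\lesssim\|u\|_0,\qquad \|\Psi\|_1\lesssim\|u\|_0+\|du\|_0 .$$
If $D$ is star-shaped with respect to a ball of radius comparable to its diameter, there are operators $\mathcal B:L^2(D)\to H_0^1(D)$ with $|\mathcal Bq|_{1,D}\lesssim\|q\|_{0,D}$ and $u=\mathcal Bdu+d\mathcal Bu$ for $u\in\Lambda^j(D)$.

**(P3)** [18, 23] The canonical interpolation $\Pi_h$ commutes with $d$. Let $\theta$ be continuous and piecewise linear, and let $v\in V_h^j$. On each fine element, the $L^2$ norms of $\Pi_h(\theta v)$ and $d\Pi_h(\theta v)$ are $\lesssim$ those of $\theta v$ and $d(\theta v)$. The same holds for the trace on each face. If $\Psi\in H^1_0$ and $d\Psi\in V_h^{j+1}$, then $\|\Psi-\Pi_h\Psi\|_{0,\tau}\lesssim h|\Psi|_{1,\tau}$ for $\tau\in\mathcal T_h$.

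**(P4)** (Cf. [10, 19].) If $\delta\le L$ and $v\in H^1(K)$, then
$$\|v\|^2_{0,K\cap\Gamma_\delta}\lesssim(\delta/L)\big(\|v\|_{0,K}^2+L^2|v|_{1,K}^2\big).$$
This is the multiplicative trace inequality, integrated over homothetic copies of $\partial K$.

A field $v_0\in V_H^1$ has the form $c_1+c_2\times x$ on each $K$. Hence, with $j=1$,
$$dv_0|_K\text{ is constant},\qquad |v_0|_{1,K}\lesssim\|dv_0\|_{0,K},\qquad v_0\perp d\Lambda^{j-1}(K),\qquad dv_0\perp d\Lambda^j(K). \tag{2.3}$$
Here and below $\perp$ refers to $L^2$. The next lemma is a form of the discrete Gaffney inequality (cf. [17]).

**Lemma 2.1.** *Let $0\le j\le3$ and $q\in V_h^j(K)$. Suppose that $|(q,d\psi)_0|\le M\|\psi\|_0$ for all $\psi\in V_h^{j-1}(K)$. Then there is $\tilde q\in H^1(K)$ with*
$$|\tilde q|_{1,K}+h^{-1}\|q-\tilde q\|_{0,K}+H^{-1}\|q\|_{0,K}\lesssim\|dq\|_{0,K}+M .$$

*Proof.* Let $\pi$ be the projection of (P1) on $K$. Define $\tilde q\in q+d\Lambda^{j-1}(K)$ by
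$$(\tilde q,d\psi)_0=(q,d\pi\psi)_0\qquad\forall\,\psi\in\Lambda^{j-1}(K).$$
The right side is a bounded functional of $d\psi$, so $\tilde q$ exists. It is also $\lesssim M\|\psi\|_0$. Since $K$ is convex, $|\tilde q|_{1,K}\lesssim\|dq\|_{0,K}+M$; see [1] for $j=1,2$, the other cases being immediate.

The field $\pi\tilde q-q$ lies in $dV_h^{j-1}(K)$, so it is orthogonal to $\tilde q-q$. Therefore $\|\tilde q-q\|_{0,K}\le\|\tilde q-\pi\tilde q\|_{0,K}\lesssim h|\tilde q|_{1,K}$. Poincaré's inequality for $\tilde q$ bounds the last term. ∎

## 3 Overlapping Schwarz methods in $H(\mathbf{curl};\Omega)$

The subdomains are $\Omega_i=K_i$. Each is enlarged to an open set $\Omega_i'\subset\Omega$ that is a union of relatively open simplices of $\mathcal T_h$ and lies within distance $C\delta$ of $K_i$. Each $\Omega_i'$ then meets a bounded number of the others. As usual, an overlap of size $\delta$ means that there are continuous piecewise linear functions $\theta_i$ with
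$$0\le\theta_i\le1,\qquad \sum_i\theta_i=1,\qquad \theta_i=0\text{ on }\Omega\setminus\Omega_i',\qquad|\nabla\theta_i|\le C/\delta .$$

Write $V=V_h^1$, $S=V_h^0$ and $V_0=V_H^1$. For $i\ge1$, let $V_i\subset V$ and $S_i\subset S$ consist of the fields whose degrees of freedom vanish on all open simplices outside $\Omega_i'$. Let $A_h$ and $A_i$ be the operators of $a_z$ on $V$ and $V_i$, and let $Q_i$ be the $L^2$ projection onto $V_i$. The preconditioner and the preconditioned operator are
$$B_h^{-1}=\sum_{i=0}^NA_i^{-1}Q_i,\qquad T=B_h^{-1}A_h=\sum_{i=0}^NT_i ,$$
where $T_iu\in V_i$ satisfies $a_z(T_iu,\chi)=a_z(u,\chi)$ for all $\chi\in V_i$. We write $P=\sum_iP_i$ for the same operator with $a$ in place of $a_z$. GMRES in the inner product $a$ produces preconditioned residuals with
$$\|r_m\|_a=\min\{\|p(T)r_0\|_a:\ \deg p\le m,\ p(0)=1\}.$$

**Assumption 1.** One of the following holds.

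- (a) Each $\Omega_i'$ is star-shaped with respect to a ball of radius at least $cH$.
- (b) The elements have lowest order, $\delta=h$, and $\Omega_i'$ is the union of the open simplices in $\Omega$ that have a vertex in $\overline K_i$.

Case (b) is an overlap of one layer, and it places no further restriction on the meshes.

For $e\in\Lambda^1(\Omega)$, let $e^\perp$ be its component orthogonal to all closed fields. The resolution of the coarse space is measured by
$$\eta=\frac H\ell+\sup\Big\{\ell^{-1}\|e^\perp\|_0:\ e\in\Lambda^1(\Omega),\ \|e\|_a\le1,\ a_z(e,\chi)=0\ \ \forall\chi\in V_0\Big\}.$$
This number depends only on $\Omega$, $z$ and $\mathcal T_H$. We state the two main results now and prove them at the end of the section.

**Theorem 3.1.** *Let Assumption 1 hold and fix $\vartheta_0<\pi$. There are positive constants $\eta_0$, $C$ and $c$, independent of $z$, $h$, $H$ and $\delta$, with the following property. Suppose that*
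$$\text{(A)}\quad|\vartheta|\le\vartheta_0,\qquad\text{or}\qquad\text{(B)}\quad\eta\le\eta_0 .$$
*Then $T$ is well defined and invertible, and there is a polynomial $p$ with $p(0)=1$, $\deg p\le C\sqrt\kappa$ and $\|p(T)\|_a\le1/2$. Consequently*
$$\|r_m\|_a\le2\exp\big(-cm/\sqrt\kappa\big)\,\|r_0\|_a\qquad(m\ge0). \tag{3.1}$$
*In case (A) with $\ell\le H$, the same holds for the one-level method, $V_0=\{0\}$. The subdomains $K_i$ may then also be cubes of side $H$.*

**Theorem 3.2.** *Let $\Omega=(-1,1)\times(0,1)^2$ be split into two unit cubes. Let $\Omega_1'=\Omega\cap\{x_1<\delta\}$ and $\Omega_2'=\Omega\cap\{x_1>-\delta\}$, with $\delta\le1/2$, be resolved by the fine meshes. Let $V_0$ be any fixed space of dimension $n\ge0$ contained in all the fine spaces. Let $|z|\ge1$, and assume that the problems for $a_z$ on $V_0$ and on $\Lambda^1(\Omega_i')$ are uniquely solvable. There is $c_n>0$, depending only on $n$, such that for every sufficiently small $h$ some initial residual satisfies*
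$$\|r_m\|_a>\tfrac12\|r_0\|_a\qquad\text{for all }m\le c_n\sqrt{\ell/\delta}.$$

For $n=0$ and $|\vartheta|\le\vartheta_0$, both theorems apply. The order $\sqrt\kappa$ in Theorem 3.1 is therefore attained, in both $\delta$ and $|z|$.

**Remark 3.1.** If $-z$ is not a Maxwell eigenvalue of $\Omega$, then (B) holds for all $H\le H_0$, with $H_0$ independent of $h$ and $\delta$. Indeed, take any fields $e_H$ that are admissible in the definition of $\eta$, with $H\to0$. For fixed $v\in\Lambda^1(\Omega)$ we have $a_z(e_H,v)=a_z(e_H,v-\pi_Hv)\to0$. Every weak limit solves the homogeneous problem, so $e_H\rightharpoonup0$. The fields $e_H^\perp$ are divergence-free, and the compact embedding in [1] gives $\|e_H^\perp\|_0\to0$.

In case (B) we take $\eta_0\le1$, so that $L=H$ and $\beta=1$. We decrease $\eta_0$ finitely many times below. The first lemma is the stable decomposition of [19, 20], with the dependence on $\ell$ that we need.

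**Lemma 3.3.** *Every $u\in V$ is a sum $\sum_{i=0}^Nu_i$ with $u_i\in V_i$ and $\sum_i\|u_i\|_a^2\lesssim\kappa\|u\|_a^2$. If $\ell\le H$, one may take $u_0=0$.*

*Proof.* If $\ell<\delta$, take $u_0=0$ and $u_i=\Pi_h(\theta_iu)$. Otherwise $\delta\le L$. For piecewise $H^1$ fields put
$$\langle v\rangle^2=L^{-2}\|v\|_0^2+\sum_K|v|_{1,K}^2+h^{-2}\|v-\pi_hv\|_0^2 .$$
We claim that there are $u_0\in V_0$, $\Psi'\in\Lambda^1(\Omega)$ and $\Phi'\in\Lambda^0(\Omega)$ with
$$u=u_0+\Psi'+d\Phi',\qquad \|u_0\|_a+\langle\Psi'\rangle+\ell^{-1}\langle\Phi'\rangle\lesssim\|u\|_a .$$

Let $\ell\le H$, and write $u=\Psi+d\Phi$ by (P2). Cut $\Phi$ off within distance $2\ell$ of $\partial\Omega$ and mollify at scale $\ell$. This gives $\Phi_\ell\in C_0^\infty(\Omega)$ with
$$\ell^{-1}\|\Phi-\Phi_\ell\|_0+|\Phi_\ell|_1+\ell|\Phi_\ell|_2\lesssim\|\Phi\|_1 .$$
Take $u_0=0$, $\Psi'=\Psi+d\Phi_\ell$ and $\Phi'=\Phi-\Phi_\ell$.

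Let $\ell>H$. Choose $\Psi\in H^1_0$ with $d\Psi=du$ and $\|\Psi\|_1\lesssim\|du\|_0$. The field $(I-\pi_H)(u-\Psi)$ is exact, so it equals $d\Phi$ with $\Phi\in H_0^1$ and $\|\Phi\|_1\lesssim\|u\|_0+H\|du\|_0$. Moreover $d\pi_H\Phi=0$. Take $u_0=\pi_Hu$, $\Psi'=\Psi-\pi_H\Psi$ and $\Phi'=\Phi-\pi_H\Phi$. The claim follows from (P1) and the inverse inequality on $\mathcal T_H$.

Now put $y=\pi_h\Psi'$, $\phi=\pi_h\Phi'$ and $u_i=\Pi_h(\theta_iy)+d\Pi_h(\theta_i\phi)$. By (P3),
$$\sum_{i\ge1}\|u_i\|_a^2\lesssim\|y\|_a^2+\ell^{-2}\|d\phi\|_0^2+\delta^{-2}\big(\|y\|_{0,\Gamma_\delta}^2+\ell^{-2}\|\phi\|_{0,\Gamma_\delta}^2\big).$$
By (P4) and $h^2\le\delta L$, the last bracket is $\lesssim\delta L\|u\|_a^2$. ∎

Define the interior spaces $\mathring V=\bigoplus_iV_h^1(K_i)$ and $\mathring S=\bigoplus_iV_h^0(K_i)$. Let $\mathring V^\perp$ be the orthogonal complement of $d\mathring S$ in $\mathring V$. Lemma 2.1 gives
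$$\|q\|_0\lesssim H\|dq\|_0\qquad\forall\,q\in\mathring V^\perp. \tag{3.2}$$
For fields in the overlap we use the norm
$$[v]^2=\|dv\|_0^2+\delta^{-2}\|v\|_0^2+\delta^{-1}\|\mathrm{tr}\,v\|_{0,\Gamma}^2 .$$
Assumption 1 enters only through the next lemma.

**Lemma 3.4.** *Let $i\ge1$. Every $u\in V_i$ can be written as $u=v+y+d\phi$, where $v\in V_h^1(K_i)$, the fields $y\in V_i$ and $\phi\in S_i$ vanish outside $\Gamma_\delta$, and*
$$[y]\lesssim\|du\|_0,\qquad[\phi]\lesssim\|u\|_0 .$$

*Proof.* *Case (a).* With $\mathcal B$ from (P2) on $\Omega_i'$, set
$$\Psi=\mathcal Bdu,\qquad y'=\Pi_h\Psi,\qquad\Phi=\mathcal B(u-y'),\qquad\phi'=\Pi_h\Phi .$$
Since $\Psi=u-d\mathcal Bu$, we have $dy'=du$ and $\|\Psi\|_0\lesssim\|u\|_0$. By (P3) and the inverse inequality, $\|y'\|_0\lesssim\|u\|_0$. Thus $u=y'+d\phi'$, $|\Psi|_1\lesssim\|du\|_0$ and $|\Phi|_1\lesssim\|u\|_0$.

Let $\theta$ be the piecewise linear interpolant of $\max\{0,1-\operatorname{dist}(x,\mathbb R^3\setminus K_i)/\delta\}$. Put $y=\Pi_h(\theta y')$ and $\phi=\Pi_h(\theta\phi')$. Then $u-y-d\phi\in V_h^1(K_i)$.

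The fields $y$ and $\phi$ are supported in a neighbourhood $\Sigma$ of $\partial K_i$ of width $O(\delta)$. As $\Psi$ vanishes beyond distance $C\delta$ from $K_i$, the Friedrichs and trace inequalities give
$$\delta^{-2}\|\Psi\|_{0,\Sigma}^2+\delta^{-1}\|\mathrm{tr}\,\Psi\|_{0,\Gamma}^2\lesssim|\Psi|_1^2 .$$
By (P3) and the elementwise trace inequality, we may replace $\Psi$ by $y'$ on the left. Hence $[y]\lesssim|\Psi|_1$. In the same way $[\phi]\lesssim|\Phi|_1$.

*Case (b).* Identify lowest order fields with simplicial cochains. Modulo cochains interior to $K_i$, the local complex has one basis element for each simplex $\sigma\not\subset\partial\Omega$ such that $\tau(\sigma)=\sigma\cap\overline K_i$ is a nonempty subset of $\partial K_i$. By convexity, $\tau(\sigma)$ is a face of $\sigma$. The differential of this quotient complex is $d_0+d_1$, where $d_0$ preserves $\tau$ and $d_1$ strictly enlarges it.

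We show that for each $\tau$ the corresponding block of $d_0$ is an exact complex. Let $\mathcal L$ be the link of $\tau$ in $\mathcal T_h$. Let $\mathcal C$ be its link in $\overline K_i$, which is a ball and a full subcomplex of $\mathcal L$. The simplices of $\mathcal L$ with no vertex in $\mathcal C$ form a deformation retract $\mathcal L'$ of $\mathcal L\setminus\mathcal C$.

- If $\tau\not\subset\partial\Omega$, then $\mathcal L$ is a sphere. Up to a shift of degree, the block is the augmented cochain complex of $\mathcal L'$. It is exact by Alexander duality.
- If $\tau\subset\partial\Omega$, then $\mathcal L$ is a ball. The block is the shifted cochain complex of the pair $(\mathcal L',\mathcal L'\cap\partial\mathcal L)$. It is exact because Lefschetz duality gives $H_*(\mathcal L\setminus\mathcal C,\partial\mathcal L\setminus\mathcal C)\cong H^{\dim\mathcal L-*}(\mathcal L,\mathcal C)=0$.

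Hence there is a block diagonal map $J_0$ of degree $-1$ with $d_0J_0+J_0d_0=I$. Its entries are bounded, since shape regularity allows only finitely many blocks up to isomorphism.

We now use the standard homological perturbation argument. We have $dJ_0+J_0d=I+Z$, where $Z=d_1J_0+J_0d_1$ commutes with $d$ and raises $\dim\tau$. So $Z^3=0$, and $J=J_0(I-Z+Z^2)$ satisfies $dJ+Jd=I$ on the quotient. The matrix $J$ has bounded entries, with boundedly many nonzero ones in each row and column. By scaling, $\|Jq\|_0\lesssim h\|q\|_0$. Take $y=Jdu$ and $\phi=Ju$, and apply inverse inequalities. ∎

In both cases (A) and (B), the forms $a_z$ and $a_{\bar z}$ satisfy uniform inf-sup conditions on $\mathring V$ and on $V_1,\dots,V_N$. In case (A) this is (2.1). In case (B), Lemma 3.4 and (3.2) show that each $u$ in one of these spaces has a companion $x$ in the same space with
$$dx=du,\qquad\|x\|_0\lesssim H\|du\|_0, \tag{3.3}$$
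and we apply (2.2).

The next lemma says that discrete solutions of interior problems carry little energy in the overlap.

**Lemma 3.5.** *Let $\delta\le L$, $z'\in\{z,\bar z\}$ and $\rho\in\mathring V^\perp$. Let $\zeta\in V_0+\mathring V$ satisfy $a_{z'}(\zeta,\chi)=(\rho,\chi)_0$ for all $\chi\in\mathring V$. Then*
$$\|\zeta\|_{a,\Gamma_\delta}\lesssim\kappa^{-1/2}\big(\|\zeta\|_a+L\|\rho\|_0\big).$$

*Proof.* Write $\zeta=\zeta_0+q$ with $\zeta_0\in V_0$ and $q\in\mathring V$, and fix $K$. By (2.3), $\|d\zeta_0\|_{0,K}$ and $\|dq\|_{0,K}$ are at most $\|d\zeta\|_{0,K}$. Testing with $\chi\in d\mathring S$ shows that $q\in\mathring V^\perp$. Apply Lemma 2.1 with $M=0$, and then (P4) to $\zeta_0+\tilde q$. This gives
$$\|\zeta\|^2_{0,K\cap\Gamma_\delta}\lesssim(\delta/L)\big(\|\zeta\|_{0,K}^2+L^2\|d\zeta\|_{0,K}^2\big).$$
Next, $(dq,d\chi)_0=(\rho-z'\zeta,\chi)_0$ for $\chi\in V_h^1(K)$. So Lemma 2.1 applies to the closed field $dq$ with $M=\|\rho\|_{0,K}+\ell^{-2}\|\zeta\|_{0,K}$. Since $d\zeta_0$ is constant on $K$, (P4) gives
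$$\|d\zeta\|^2_{0,K\cap\Gamma_\delta}\lesssim(\delta/L)\big(\|d\zeta\|_{0,K}^2+L^2M^2\big).$$
Sum over $K$ and use $L\le\ell$. ∎

For $u_0\in V_0$, its *$z'$-harmonic extension* is the field $e\in u_0+\mathring V$ with $a_{z'}(e,\chi)=0$ for all $\chi\in\mathring V$. By the inf-sup condition, $\|e\|_a\lesssim\|e'\|_a$ for every $e'\in u_0+\mathring V$.

**Lemma 3.6.** *If $\delta\le L$, then $\beta\|u_0\|_a^2\lesssim\|e\|_a^2\lesssim\beta\|u_0\|_a^2$.*

*Proof.* For the upper bound take $e'=u_0$ if $L=H$. If $L=\ell$, take $e'=\Pi_h(\theta u_0)$, where $\theta$ interpolates $\max\{0,1-\operatorname{dist}(x,\Gamma)/\ell\}$. The support of $\theta$ fills a fraction $O(\beta)$ of each $K$, and $u_0|_K$ is a polynomial. Hence $\|e'\|_a^2\lesssim\beta\|u_0\|_a^2$.

For the lower bound, (2.3) gives $\|du_0\|_0\le\|de\|_0$. Let $F$ be a face of $K$. Extend $\mathrm{tr}\,u_0|_F$ constantly in the normal direction. Multiply it by the cubic bubble of $F$ and by a cutoff that vanishes at distance $L$ from the plane of $F$. The resulting field $\psi$ satisfies
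$$\|\psi\|_{0,K}+L|\psi|_{1,K}\lesssim L^{1/2}\|\mathrm{tr}\,u_0\|_{0,F}.$$
Since $\mathrm{tr}\,e=\mathrm{tr}\,u_0$, Green's formula for $e$ and $\psi$ yields
$$\|\mathrm{tr}\,u_0\|_{0,F}^2\lesssim L^{-1}\big(\|e\|_{0,K}^2+L^2\|de\|_{0,K}^2\big)\le L^{-1}\ell^2\|e\|_{a,K}^2 .$$
Finally, $\|u_0\|_{0,K}^2\lesssim H\|\mathrm{tr}\,u_0\|_{0,\partial K}^2$, because a lowest order field is determined by its trace. ∎

**Lemma 3.7.** *In case (B), $T_0$ is well defined on $\Lambda^1(\Omega)$, $\|T_0\|_a\le2$ and $\|T-P\|_a\lesssim\eta^{1/2}$. Moreover, for $y\in V$ and $\phi\in S$,*
$$\|T_0(y+d\phi)\|_a\lesssim H^{-1}\|y\|_0+H^{-1/2}\big(\|\mathrm{tr}\,y\|_{0,\Gamma}+\ell^{-1}\|\mathrm{tr}\,\phi\|_{0,\Gamma}\big). \tag{3.4}$$

*Proof.* Let $i\ge1$, let $\chi\in V_i$, and let $x$ be its companion from (3.3). The field $u-P_iu$ is orthogonal to the closed fields in $V_i$. Hence
$$a_z(T_iu-P_iu,\chi)=(z-|z|)(u-P_iu,x)_0 ,$$
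and so $\|T_iu-P_iu\|_a\lesssim\eta\|u\|_{a,\Omega_i'}$.

If $e\in V_0$ and $a_z(e,\cdot)$ vanishes on $V_0$, then (2.2) with $x=\pi_He^\perp$ gives $e=0$. Thus $T_0$ exists.

Let $q\in\Lambda^1(\Omega)$ be closed, $s=T_0q$ and $x=\pi_Hs^\perp$. Since $s^\perp=(s-q)^\perp$, we have $\ell^{-1}\|x\|_0\lesssim\eta\|q-s\|_a$. The equation $a_z(s-q,s^\sharp)=0$ and (2.2) give $\|s\|_a\lesssim\|q\|_a$. The equation $a_z(s-q,x)=0$ then gives $\|ds\|_0^2\lesssim\eta\|q\|_a^2$. If $\chi\in V_0$ is orthogonal to the closed fields in $V_0$, it follows that
$$|z(q,\chi)_0|=|(ds,d\chi)_0+z(x,\chi)_0|\lesssim\eta^{1/2}\|q\|_a\|\chi\|_a . \tag{3.5}$$
For $u\in\Lambda^1(\Omega)$, put $e=u-T_0u$ and $\chi=P_0e=P_0u-T_0u$. This $\chi$ is orthogonal to the closed fields in $V_0$, and $\|\chi\|_a^2=(|z|-z)(e,\chi)_0$. Write $e=e^\perp+q$. By (3.5) and the definition of $\eta$,
$$\|\chi\|_a\lesssim\eta^{1/2}\|e\|_a\le\eta^{1/2}(\|u\|_a+\|\chi\|_a).$$
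Together with finite overlap, this proves the first assertions.

By (2.3) and Green's formula, the functional $a_z(y+d\phi,\cdot)$ on $V_0$ depends only on moments against linear polynomials. These are the moments of $y$ on the coarse elements and those of $\mathrm{tr}\,y$ and $\mathrm{tr}\,\phi$ on the interior coarse faces. Using coarse face and element bubbles, choose piecewise polynomials $\tilde y,\tilde\phi\in H_0^1$ of bounded degree with the same moments and
$$\|\tilde y\|_0\lesssim\|y\|_0+H^{1/2}\|\mathrm{tr}\,y\|_{0,\Gamma},\qquad\|\tilde\phi\|_0\lesssim H^{1/2}\|\mathrm{tr}\,\phi\|_{0,\Gamma}.$$
Then $T_0(y+d\phi)=T_0(\tilde y+d\tilde\phi)$. The inverse inequality and $H\le\ell$ give (3.4). ∎

We come to the central estimate. Define
$$\varepsilon(t)=\max_{b\in\{1/\kappa,\,\beta,\,1\}}\ \min\{t/b,\ b/t\}^{1/2}\qquad(t>0).$$
The integral $\int_0^\infty\varepsilon(t)\,dt/t$ is at most $12$, whatever $\kappa$ and $\beta$ are. This is the reason for the exponent $1/2$ in Theorem 3.1.

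**Theorem 3.8.** *Under the hypotheses of Theorem 3.1,*
$$\|T\|_a\lesssim1,\qquad\|(T+t)^{-1}\|_a\lesssim(t+1/\kappa)^{-1}\quad(t\ge0). \tag{3.6}$$
*There is also a constant $C_1$ such that*
$$\|(T-te^{\mathrm i\alpha})^{-1}\|_a\lesssim\frac1{t|\alpha|}\qquad\text{if }\ 1/\kappa\le t\le1,\quad C_1\varepsilon(t)\le|\alpha|\le\pi . \tag{3.7}$$

*Proof.* The bound on $T$ follows from the bound on $T_0$, the local inf-sup conditions and finite overlap. Let $\lambda=te^{\mathrm i\alpha}$ with $t>0$, and let $u\in V$. Put
$$f=(T-\lambda)u,\qquad u_i=T_iu,\qquad w=\sum_{i=0}^Nu_i,\qquad U^2=\sum_{i=0}^N\|u_i\|_a^2,\qquad E^2=\|w\|_a^2+tU^2 .$$
Since $\lambda u=w-f$, we have $t\|u\|_a\le E+\|f\|_a$, and
$$a_z\Big(w-f,\sum_i\chi_i\Big)=\lambda\sum_ia_z(u_i,\chi_i)\qquad\forall\,\chi_i\in V_i . \tag{3.8}$$
We bound $E$ in terms of $f$ in four steps.

**(1) A common test function.** Suppose that $x_i\in V_i$ and $dx_i=du_i$ for $0\le i\le N$. Set
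$$X^2=\ell^{-2}\Big(\Big\|\sum_ix_i\Big\|_0^2+t\sum_i\|x_i\|_0^2\Big).$$
Form $u_i^\sharp$ with $x_i$ and $w^\sharp$ with $\sum_ix_i$, so that $w^\sharp=\sum_iu_i^\sharp$. Taking $\chi_i=u_i^\sharp$ in (3.8) and using (2.2), we find
$$\sin(|\alpha|/2)\,E^2\le\big|\,\|w\|_a^2-\lambda U^2\big|\le2EX+\|f\|_a(E+2X). \tag{3.9}$$
It remains to choose the $x_i$ so that $X$ is small. In Steps 2 and 3 we assume $t\le1$ and $\delta\le L$. If $\delta>L$, then $\kappa<2$ and (3.7) is vacuous for $C_1\ge5$.

**(2) The local components.** For $i\ge1$, write $u_i=v_i+g_i$ with $g_i=y_i+d\phi_i$, as in Lemma 3.4. Let $v,g,y,\phi$ be the sums over $i\ge1$. Then $w=u_0+v+g$, the field $g$ vanishes outside $\Gamma_\delta$, and
$$\|g\|_a^2+\sum_i\|g_i\|_a^2+[y]^2+\sum_i[y_i]^2+\ell^{-2}[\phi]^2\lesssim U^2 .$$
Let $e=u_0+r$ be the $z$-harmonic extension of $u_0$. Let $\rho$ be the component of $v-r=w-g-e$ in $\mathring V^\perp$. Let $\zeta\in\mathring V$ solve the dual problem
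$$a_z(\chi,\zeta)=(\chi,\rho)_0\qquad\forall\,\chi\in\mathring V .$$
By (3.2), $|(\chi,\rho)_0|\lesssim L\|\chi\|_a\|\rho\|_0$. Hence $\|\zeta\|_a\lesssim L\|\rho\|_0$, and Lemma 3.5 gives $\|\zeta\|_{a,\Gamma_\delta}\lesssim\kappa^{-1/2}L\|\rho\|_0$. Now
$$\|\rho\|_0^2=a_z(w-g-e,\zeta)=a_z(w,\zeta)-a_z(g,\zeta).$$
By (3.8) with $\chi_0=0$ and $\chi_i=\zeta|_{K_i}$, the first term is at most $(\|f\|_a+tU)\|\zeta\|_a$ in modulus. The second involves only $\Gamma_\delta$. Therefore
$$L^{-1}\|\rho\|_0\lesssim Y:=\|f\|_a+(t+\kappa^{-1/2})U\le\|f\|_a+\big(t^{1/2}+(\kappa t)^{-1/2}\big)E . \tag{3.10}$$
Choose
$$x_0=u_0,\qquad x_i=y_i+(\rho+r)|_{K_i}\quad(i\ge1). \tag{3.11}$$
Then $dx_i=du_i$ and $\sum_ix_i=y+\rho+e$. By (3.10) and Lemma 3.6,
$$X\lesssim Y+(\beta+t)^{1/2}\|u_0\|_a . \tag{3.12}$$

**(3) The coarse component.** There are three cases.

*Case (A), $t\le\beta$.* Let $e^*$ be the $\bar z$-harmonic extension of $u_0$. Then $a_z(\cdot,e^*)$ vanishes on $\mathring V$, so $a_z(e^*,e^*)=a_z(w-g,e^*)$. Use (3.8) with $\chi_0=u_0$ and $\chi_i=(e^*-u_0)|_{K_i}$. With (2.1) and Lemmas 3.5 and 3.6, this gives
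$$\beta\|u_0\|_a^2\lesssim(\|f\|_a+\kappa^{-1/2}U)\,\beta^{1/2}\|u_0\|_a+tU\|u_0\|_a .$$
Thus $\beta^{1/2}\|u_0\|_a\lesssim Y+(t/\beta)^{1/2}E$.

*Case (A), $t\ge\beta$.* Use (3.8) with $\chi_0=u_0$ and $\chi_i=r|_{K_i}$. Since $v=r+w-g-e$ and $a_z(e,r)=0$, we obtain
$$\lambda^{-1}a_z(w-f,e)=a_z(u_0,u_0)+a_z(r,r)+a_z(w-g,r)+\sum_{i\ge1}a_z(g_i,\chi_i).$$
By (2.1), the sum of the first two terms on the right has modulus $\gtrsim\|u_0\|_a^2$. We have $\|r\|_a\lesssim\|u_0\|_a$. We also have $\|r\|_{a,\Gamma_\delta}\lesssim\kappa^{-1/2}\|u_0\|_a$, by Lemma 3.5 for $e$ and because $u_0$ is a polynomial on each $K$. Hence
$$\|u_0\|_a\lesssim t^{-1}\beta^{1/2}(E+\|f\|_a)+E+\kappa^{-1/2}U .$$
Thus $t^{1/2}\|u_0\|_a\lesssim Y+\big((\beta/t)^{1/2}+t^{1/2}\big)E$.

*Case (B).* By (2.3), $a_z(r,\chi)=-z(u_0,\chi)_0$ for $\chi\in\mathring V$, and this vanishes on $d\mathring S$. So $r\in\mathring V^\perp$, and (3.2) gives $H^{-1}\|r\|_0\lesssim\|r\|_a\lesssim\eta\|u_0\|_a$. For some $\psi\in\mathring S$ we have
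$$g+v=(y+\rho+r)+d(\phi+\psi).$$
The fields $\rho$, $r$ and $\psi$ have zero trace on $\Gamma$. Hence (3.4) and (3.10) give $\|T_0(g+v)\|_a\lesssim Y+\eta\|u_0\|_a$. Since $u_0=T_0w-T_0(g+v)$ and $T_0w=T_0f+\lambda u_0$, we conclude that
$$\|u_0\|_a\lesssim Y . \tag{3.13}$$

In all three cases, (3.12) becomes $X\lesssim\|f\|_a+\varepsilon(t)E$ for $1/\kappa\le t\le1$. If $|\alpha|\ge C_1\varepsilon(t)$ with $C_1$ large, then (3.9) gives $E\lesssim\|f\|_a/|\alpha|$. This proves (3.7).

**(4) The negative axis.** Let $\lambda=-t$. In case (A), (3.8) with $\chi_i=u_i$ and (2.1) give $E\lesssim\|f\|_a$ for all $t>0$.

In case (B), let $t_1/\kappa\le t\le t_0$, where $0<t_1\le t_0\le1$ are still to be chosen. Keep $x_1,\dots,x_N$ from (3.11). By (3.10) and (3.13), $\ell^{-2}\sum_{i\ge1}\|x_i\|_0^2\lesssim\eta^2Y^2$. Replace $x_0$ by $\pi_H\big(w^\perp-\sum_{i\ge1}x_i\big)$, which still satisfies $dx_0=du_0$. We have
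$$\ell^{-1}\|w^\perp\|_0\le\eta\|w-T_0w\|_a+\|T_0w\|_a\lesssim\|f\|_a+(\eta+t^{1/2})E .$$
Hence $X\lesssim\|f\|_a+(t_0^{1/2}+\eta t_1^{-1/2})E$. Fix $t_0$ small. If $\eta t_1^{-1/2}$ is also small, then (3.9) gives $E\lesssim\|f\|_a$, with a constant independent of $t_1$.

Next, $\|u\|_a\lesssim\kappa^{1/2}U$ in both cases. Indeed, Lemma 3.3 shows that $|a_z(u,\chi)|\lesssim\kappa^{1/2}U\|\chi\|_a$ for all $\chi\in V$. In case (A) take $\chi=u$. In case (B) the same bound holds for $s=u-u_0$, and we test with $s^\sharp$, formed with $x=\pi_hs^\perp$. Here $\ell^{-1}\|x\|_0\lesssim\eta\|s\|_a$, so (2.2) applies. We obtain
$$\|(T+t)^{-1}\|_a\le C_2\min\{1/t,\ (\kappa/t)^{1/2}\}\qquad(t_1/\kappa\le t\le t_0),$$
with $C_2$ independent of $t_1$. In case (A) this holds for all $t>0$.

Now fix $t_1$ with $C_2t_1^{1/2}\le1/2$, and only then fix $\eta_0$. A Neumann series centred at $t=t_1/\kappa$ proves (3.6) for $0\le t\le t_1/\kappa$. For $t\ge t_0$ in case (B), use that $P$ is self-adjoint and nonnegative, and that $\|T-P\|_a\le t_0/2$ by Lemma 3.7.

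For the one-level method, $u_0=e=0$ and Step 3 is absent. The rest uses only Lemma 3.3 with $\ell\le H$, (P4), and Lemmas 2.1, 3.4 and 3.5. Their proofs apply equally to cubes. ∎

**Proof of Theorem 3.1.** By (3.6) and Neumann series, there are constants $c_1\le1/2$, $R\ge2$ and $0<\gamma<\pi/2$ such that $\|(T-\lambda)^{-1}\|_a\lesssim(|\lambda|+1/\kappa)^{-1}$ whenever $|\lambda|\le c_1/\kappa$, $|\lambda|\ge R$ or $|\arg\lambda|\ge\pi-\gamma$. Define
$$\alpha_*(t)=\min\{\pi-\gamma,\ C_1\varepsilon(t)\},\qquad \mathcal S=\{te^{\mathrm i\alpha}:\ c_1/\kappa\le t\le R,\ |\alpha|\le\alpha_*(t)\}.$$
Enlarge $C_1$ so that $\alpha_*=\pi-\gamma$ on $[c_1/\kappa,2/\kappa]\cup[1,R]$. By (3.7), the spectrum of $T$ lies in the interior of the Jordan region $\mathcal S$, and
$$\|(T-\lambda)^{-1}\|_a\lesssim(\kappa|\lambda|)^{1/2}/|\lambda|,\qquad|1-\kappa\lambda|\gtrsim\kappa|\lambda|\qquad(\lambda\in\partial\mathcal S). \tag{3.14}$$

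Let $G$ be the Green function of $\mathbb C\setminus\mathcal S$ with pole at infinity. We claim that
$$G(0)\gtrsim\kappa^{-1/2}. \tag{3.15}$$
For $\lambda\notin[0,\infty)$, let $\omega=(-\lambda)^{1/2}$ with $\operatorname{Re}\omega>0$, and put
$$W(\lambda)=\log\omega+A\sum_{b\in\{1/\kappa,\,\beta,\,1\}}\frac{\omega}{\omega+\sqrt b},\qquad A=\frac{4C_1}{\sin(\gamma/2)} .$$
Let $\lambda=te^{-\mathrm i\alpha}$ with $t>0$ and $0<\alpha\le\alpha_*(t)$. Then $\arg\omega=(\pi-\alpha)/2\ge\gamma/2$, and
$$\operatorname{Im}\frac\omega{\omega+\sqrt b}=\frac{\sqrt b\,\operatorname{Im}\omega}{|\omega+\sqrt b|^2}\ge\frac{\sin(\gamma/2)}4\min\{t/b,\ b/t\}^{1/2}.$$
Hence $\operatorname{Im}W\ge\pi/2-\alpha/2+C_1\varepsilon(t)>\pi/2$. By symmetry, $|\operatorname{Im}W|>\pi/2$ at the nonreal points of $\mathcal S$ and at the nonreal points near the positive axis.

Define $\mu=\operatorname{Re}e^W$ where $|\operatorname{Im}W|<\pi/2$, and $\mu=0$ elsewhere in $\mathbb C$. This function is continuous, nonnegative and harmonic where it is positive, so it is subharmonic. It vanishes on $\mathcal S$ and is at most $e^{3A}|\lambda|^{1/2}$. Since $G\ge\log2$ on $|\lambda|=2R$, the maximum principle gives $\mu\lesssim G$ in $\{|\lambda|\le2R\}\setminus\mathcal S$. On the negative axis $\mu\ge|\lambda|^{1/2}$, so $G(-c_1/(2\kappa))\gtrsim\kappa^{-1/2}$. Harnack's inequality in the disc $|\lambda|<c_1/\kappa$ proves (3.15).

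The curve $\partial\mathcal S$ consists of two circular arcs and a bounded number of arcs on which $\alpha_*$ is constant or a multiple of $t^{\pm1/2}$. On each of the latter, the tangent angle $\pm(\alpha_*+\arctan(t\alpha_*'))$ is monotone and bounded, and $|d\lambda|\lesssim dt$. So the total rotation $\mathcal V$ of $\partial\mathcal S$ is bounded.

The Faber polynomials of a Jordan region of total rotation $\mathcal V$ satisfy $|F_m|\le\mathcal V/\pi$ on that region [9, Chapter I, §6]. The exterior conformal map has modulus $e^G$, and its $m$-th power differs from $F_m$ by a function that vanishes at infinity. By the maximum principle,
$$|F_m(0)|\ge e^{mG(0)}-1-\mathcal V/\pi .$$
Let $0<\sigma\le1/2$. By (3.15) there is $m\le C_\sigma\sqrt\kappa$ such that $q=F_m/F_m(0)$ satisfies $|q|\le\sigma$ on $\mathcal S$. The polynomial
$$p(\lambda)=\frac{q(\lambda)-q(1/\kappa)}{(1-\kappa\lambda)\,(1-q(1/\kappa))}$$
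has $p(0)=1$. Cauchy's formula and (3.14) give
$$\|p(T)\|_a\lesssim\sigma\int_{\partial\mathcal S}(\kappa|\lambda|)^{-1/2}\,\frac{|d\lambda|}{|\lambda|}\lesssim\sigma .$$
Choose $\sigma$ so that $\|p(T)\|_a\le1/2$. The powers of $p$ give (3.1). ∎

**Proof of Theorem 3.2.** First let the local spaces be the full spaces $\Lambda^1(\Omega_i')$. Put $\xi_\nu=5^{n+1}\pi\nu$, and consider the integers $\nu$ with $\xi_\nu\ge2/\ell$. By the formula for the number of representations as a sum of two squares, at least $2n+2$ pairs of positive integers satisfy $\pi^2(m_2^2+m_3^2)=\xi_\nu^2$. Let $\psi$ be a linear combination of the corresponding functions $\cos(m_2\pi x_2)\cos(m_3\pi x_3)$. For $f\in H_0^1(-1,1)$ set
$$u[f]=f(x_1)\,(0,\ \partial_3\psi,\ -\partial_2\psi)\in\Lambda^1(\Omega).$$
This field solves the homogeneous equation wherever $f''=s^2f$, with $s=(\xi_\nu^2+z)^{1/2}$ and $\operatorname{Re}s>0$.

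Let $f_1\in H_0^1(-1,1)$ solve $f''=s^2f$ away from $x_1=\delta$, with $f_1(\delta)=1$. Put $f_2(x_1)=f_1(-x_1)$ and
$$\varrho=f_2(\delta)=\frac{\sinh(s(1-\delta))}{\sinh(s(1+\delta))}.$$
Then $T_1u[f_1]=0$. The function $f_2-\varrho f_1$ vanishes for $x_1\ge\delta$, so $T_1u[f_2]=u[f_2-\varrho f_1]$. By symmetry, $u[f_1+f_2]$ is an eigenvector of $T_1+T_2$. As $2n+2>n$, we can choose $\psi\ne0$ so that $T_0$ annihilates it. It is then an eigenvector of $T$, with eigenvalue
$$\lambda_\nu=1-\varrho=\frac{2\cosh s\,\sinh(s\delta)}{\sinh(s(1+\delta))}\neq0 .$$
The eigenvectors for different $\nu$ are orthogonal in the inner product $a$.

We have $|s-\xi_\nu|\le1/(2\ell)$, $\operatorname{Re}s\ge3\xi_\nu/4\ge3/2$ and $\ell\le1$. It follows that $\lambda_\nu=1-e^{-2\delta\xi_\nu}+O(\delta/\ell)$. Thus we can select finitely many $\lambda_\nu$ so that every point of $[0,1/2]$ lies within $C_n\delta/\ell$ of one of them.

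Let $m=\lfloor c_n\sqrt{\ell/\delta}\rfloor$, $\deg p\le m$ and $p(0)=1$. Let $M\ge1$ be the maximum of $|p|$ on $[0,1/2]$. By Markov's inequality, the derivative of order $i$ is at most $(4m^2)^iM$ there. Taylor's formula gives, for small $c_n$,
$$\max_\nu|p(\lambda_\nu)|\ge\big(2-e^{4m^2C_n\delta/\ell}\big)M\ge\tfrac34 .$$
On the span of the selected eigenvectors, $T$ is normal and invertible. For a normal matrix, the worst-case relative GMRES residual equals the min-max value of $|p|$ on the spectrum [16]. So some $r_0\neq0$ in this span has $\|r_m\|_a\ge\frac34\|r_0\|_a$. The vectors $Tr_0,\dots,T^mr_0$ are linearly independent, since otherwise $r_m=0$.

As $h\to0$, the discrete local Galerkin projections are uniformly bounded and converge strongly. Indeed, Remark 3.1 and the bound on $T_0$ in Lemma 3.7 apply to the fine space on $\Omega_i'$, since their proofs use only (P1) and compactness. Take discrete initial errors that converge to the preimage of $r_0$ in the span. The discrete Krylov vectors then converge to $r_0,Tr_0,\dots,T^mr_0$. By linear independence, the norms of the $m$-th residuals converge as well. ∎

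## 4 Extension to $H(\mathrm{div};\Omega)$

We now consider
$$-\nabla\,\mathrm{div}\,u+zu=f\ \text{ in }\Omega,\qquad n\cdot u=0\ \text{ on }\partial\Omega ,$$
which corresponds to $j=2$. The Helmholtz problem $-\Delta u+zu=f$ with $u=0$ on $\partial\Omega$ corresponds to $j=0$. In both cases put $V=V_h^j$, $V_0=V_H^j$ and $S=V_h^{j-1}$. Define $a_z$, $V_i$, $T$ and $\eta$ as before, with $\Lambda^j$ in place of $\Lambda^1$.

**Theorem 4.1.** *For $j=2$ and $j=0$, Theorems 3.1 and 3.2 and Remark 3.1 hold under the same hypotheses.*

*Proof.* Facts (P1)–(P4), the identity (2.2) and Lemma 2.1 were stated for every degree. The two constructions in Lemma 3.4 do not depend on the degree. For $j=0$ all potentials $\phi$ and $\Phi$ are zero. Section 3 uses the degree in only four other places.

(1) *Property (2.3).* For $j=2$, a coarse field has the form $c_1+c_2x$ on $K$, with $c_2$ scalar. It is curl-free, and its divergence is constant and determines its gradient. For $j=0$, a coarse function is affine. So (2.3) holds. In both cases a coarse field is determined by its trace on $\partial K$.

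(2) *Green's formula.* In Lemma 3.6 the test field is scalar for $j=2$, and it is directed along the normal of $F$ for $j=0$. In Lemma 3.7, for $j=2$ and $\chi\in V_0$,
$$a_z(y+\mathbf{curl}\,\phi,\chi)=\sum_K\Big(\int_{\partial K}(y\cdot n)\,\mathrm{div}\,\bar\chi+z\int_Ky\cdot\bar\chi+z\int_{\partial K}(n\times\phi)\cdot\bar\chi\Big).$$
This involves only the moments used there. For $j=0$ the first integrand is $y\,\partial_n\bar\chi$ and the last term is absent.

(3) *Compactness in Remark 3.1.* For $j=2$, the fields $e_H^\perp$ are curl-free and bounded in $H_0(\mathrm{div};\Omega)$, so [1] applies again. For $j=0$ use Rellich's theorem.

(4) *The eigenvectors in Theorem 3.2.* For $j=2$ keep $\psi$ and take
$$u[f]=\big(f\psi,\ s^{-2}f'\partial_2\psi,\ s^{-2}f'\partial_3\psi\big)\in\Lambda^2(\Omega).$$
Where $f''=s^2f$, this field is the gradient of $s^{-2}f'\psi$, and its divergence is $zs^{-2}f'\psi$. It therefore solves the homogeneous equation there. For $j=0$ take $u[f]=f\psi$, with sines in place of cosines. In both cases $f\mapsto u[f]$ is linear and local, and different $\nu$ give orthogonal fields. The eigenvalues $\lambda_\nu$ and the rest of the proof are unchanged. ∎

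## 5 Conclusions

Under Assumption 1, GMRES with the classical two-level overlapping Schwarz preconditioner halves the residual every $O(\sqrt\kappa)$ steps, where $\kappa=1+\min\{H,|z|^{-1/2}\}/\delta$. This holds in $H(\mathbf{curl};\Omega)$, $H(\mathrm{div};\Omega)$ and $H^1(\Omega)$. It holds for all shifts in a fixed sector that avoids the negative axis, and for lossless problems under a coarse resolution condition that does not involve the overlap. In these settings a small overlap costs the same order as in the positive definite case.

The lower bound is proved only for the decomposition into two cubes. We have treated constant coefficients and essential boundary conditions, and we have not tracked how the constant grows as $\vartheta_0\to\pi$.
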